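# Shortlists and Blameworthiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Naumov and Tao's logic of blameworthiness, a coalition is excused unless it knew which strategy would prevent the outcome. This article asks how far from such knowledge an excused coalition was. We measure the distance by the length of the shortest list of strategies known to contain a preventing one.

The main result is a sound and strongly complete logic of this measure and distributed knowledge, for any finite nonempty set of agents. With at most two agents, its combinatorial axiom reduces to elementary laws that add and multiply lengths. With three or more, no axioms in a bounded number of variables suffice under the standard rules. With four or more, validity is NEXPTIME-complete when lengths are written in binary, and it is undecidable whether a law whose lengths are polynomials in a parameter holds for all values of the parameter.

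## 1 Introduction

Ignorance can excuse. Naumov and Tao [1] made this precise for strategic games with imperfect information: blame for $\varphi$ requires that $\varphi$ happened and that the coalition knew beforehand a strategy preventing it. Their motivating case is a driver who meets a truck with failed brakes. She knows that one of two manoeuvres, braking or accelerating, avoids a collision. She does not know which, so she is excused.

This definition treats her exactly like a driver who would have had to guess the one safe manoeuvre among a thousand. Yet the first driver was only one bit away from being blamable. To express the difference, we write $\mathsf B^n_C\varphi$ if $\varphi$ is true and coalition $C$ had a *shortlist* of at most $n$ strategies, one of which it knew would prevent $\varphi$. Equivalently, some signal about the initial state with $n$ possible values was sure to tell $C$ what to do. Modality $\mathsf B^1_C$ is the blameworthiness of [1]. At the other extreme, $\mathsf B^\infty_C$ requires only that $C$ knew that it had a strategy.

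What laws does this measure obey? Two suggest themselves. A coalition can merge two of its shortlists, and their lengths add. Disjoint coalitions can combine their shortlists, and their lengths multiply.

Sometimes a coalition can do better. Suppose that three operators each control a valve. Each valve is closed by turning its handle either left or right, and nobody knows which. A room floods if at least two valves stay open. The operators could choose two valves and list all four ways of turning them. But the list "everybody turns left" and "everybody turns right" also works, because one of these two profiles closes at least two valves. The three operators together lack only one bit, just as each of them does alone.

This list is a covering code. We show that a single covering principle accounts for all such savings, and then determine how complicated the principle is. For a finite nonempty set of agents, the results are as follows.

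1. The basic axioms of [1] together with a Covering axiom are sound and strongly complete (Theorems 1 and 2).
2. With at most two agents, Covering can be replaced by four elementary laws (Theorem 4). With three or more, no axioms in boundedly many variables are complete under substitution, Modus Ponens, and Necessitation (Theorem 5).
3. With four or more agents, validity is NEXPTIME-complete for lengths in binary (Theorem 6), and soundness of laws with polynomial lengths is undecidable (Theorem 7).

Section 2 discusses earlier work. Sections 3–5 introduce the logic, and Sections 6 and 7 establish soundness and completeness. Section 8 identifies the optimal lengths in a family of laws. Sections 9 and 10 use that family to study axiomatizability and complexity.

## 2 Related Literature

The closest work is [1], which extends a logic of blameworthiness under perfect information [2] and builds on Pauly's coalition logic [3]. We take from [1] the games, the basic axioms, and two devices of the completeness proof: a tree of states and actions that veto formulae.

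Degrees of blame have been based on probability [4] and on the cost of prevention [5]. Excusable ignorance has a qualitative logic [6]. Other logics supply a coalition with a specified source of information, such as another coalition's knowledge [7] or the opponents' actions [8]. Here the amount of information is fixed and its content is arbitrary.

Counting epistemic alternatives is also known. Tabatabaei and Jamroga [9] count the truth assignments that an agent considers possible. Baltag and Smets [10] study groups that can narrow the value of a variable down to $N$ possibilities. A variable has one value in each state, whereas many profiles may prevent an outcome. The saving in the valve example comes from this difference.

Outside logic, preparing a few candidate decisions is called finite adaptability [11]. The link between advice bits and covering codes appears in the study of string guessing [12], and our vocabulary of tickets and draws comes from football pools [13]. To our knowledge, no logic of shortlists of strategies has been studied before.

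Two general methods are borrowed. Section 9 uses a nonstandard algebra whose subalgebras with few generators are standard, as is familiar from algebraic logic [14]. Section 10 uses Pratt's elimination of types [15].

## 3 Syntax and Semantics

Fix a finite nonempty set $\mathcal A$ of agents and a countably infinite set of propositional variables. A *coalition* is a subset of $\mathcal A$. A *grade* is a positive integer or $\infty$. Let $[n]=\{1,\dots,n\}$ and $[\infty]=\{1,2,\dots\}$. The phrase "at most $\infty$" imposes no restriction, and sums and products involving $\infty$ equal $\infty$. Formulae are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_C\varphi\mid\mathsf B^n_C\varphi,$$
where $C$ is a coalition and $n$ is a grade. The empty disjunction is $\bot$.

**Definition 1** ([1]). A *game* consists of

1. a set $I$ of initial states with an equivalence relation $\sim_a$ for each agent $a$,
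2. a nonempty set $\Delta$ of actions and a set $\Omega$ of outcomes,
3. a set $P\subseteq I\times\Delta^{\mathcal A}\times\Omega$ of plays such that each pair in $I\times\Delta^{\mathcal A}$ extends to a play,
4. a set $\pi(p)\subseteq P$ for each variable $p$.

We write $\alpha\sim_C\alpha'$ if $\alpha\sim_a\alpha'$ for all $a\in C$.

**Definition 2.** Satisfaction at a play $\rho=(\alpha,\delta,\omega)$ is given by $\pi$, the usual Boolean clauses, and the following.

1. $\rho\Vdash\mathsf K_C\varphi$ if $\varphi$ holds at all plays $(\alpha',\delta',\omega')$ with $\alpha'\sim_C\alpha$.
2. $\rho\Vdash\mathsf B^n_C\varphi$ if $\rho\Vdash\varphi$ and $C$ has a shortlist of size at most $n$ against $\varphi$ in $\alpha$.

Here a profile $s\in\Delta^C$ *prevents* $\varphi$ in $\alpha'$ if $\varphi$ fails at every play $(\alpha',\delta',\omega')$ in which $\delta'$ extends $s$. A set $S\subseteq\Delta^C$ is a *shortlist against $\varphi$ in $\alpha$* if, for every $\alpha'\sim_C\alpha$, some $s\in S$ prevents $\varphi$ in $\alpha'$.

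A formula is *valid* if it holds at all plays of all games. We abbreviate
$$\mathsf L^n_C\varphi:=\mathsf K_C\neg\varphi\vee\neg\mathsf K_C\neg\mathsf B^n_C\varphi.$$

**Lemma 1.** *$(\alpha,\delta,\omega)\Vdash\mathsf L^n_C\varphi$ iff $C$ has a shortlist of size at most $n$ against $\varphi$ in $\alpha$.*

*Proof.* Being a shortlist depends only on the $\sim_C$-class of $\alpha$. If no play starting in this class satisfies $\varphi$, any single profile forms a shortlist. Otherwise, a shortlist of size at most $n$ exists iff some such play satisfies $\mathsf B^n_C\varphi$. ∎

## 4 Axioms

Suppose that several subcoalitions of $C$ claim to have shortlists. In each state, some entry of each list works. Coalition $C$ can bet on which entries these are, provided that no agent has to act on two lists at once.

**Definition 3.** A set of *claims* is a set $Q$ with a nonempty coalition $D_q$ and a grade $n_q$ for each $q\in Q$.

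1. A *draw* is a function $x$ on $Q$ with $x(q)\in[n_q]$.
2. A set $J\subseteq Q$ is *independent* if the coalitions $D_q$, $q\in J$, are pairwise disjoint.
3. A *$C$-ticket* is a function $t$ with an independent domain such that $D_q\subseteq C$ and $t(q)\in[n_q]$ for each $q\in\operatorname{dom}t$.
4. The *match* of $t$ and $x$ is $M(t,x)=\{q\in\operatorname{dom}t\mid t(q)=x(q)\}$.

Independent sets are finite because $\mathcal A$ is. A set of tickets *exhausts* $q$ if every $j\in[n_q]$ equals $t(q)$ for one of its tickets $t$. If it does not, a draw can *avoid* the tickets at $q$ by taking an unused value there.

Given formulae $\varphi$ and $\chi_q$, a finite $J\subseteq Q$, and a set $T$ of tickets over finitely many claims, put
$$\kappa_J:=\mathsf K_{\mathcal A}\Big(\varphi\to\bigvee_{q\in J}\chi_q\Big),\qquad \theta_T:=\bigwedge_{x}\ \bigvee_{t\in T}\kappa_{M(t,x)}.$$
Here $x$ ranges over draws. Repetitions are dropped, so $\theta_T$ is a finite formula.

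The axioms are the propositional tautologies and the following.

1. Truth: $\mathsf K_C\varphi\to\varphi$ and $\mathsf B^n_C\varphi\to\varphi$.
2. Distributivity: $\mathsf K_C(\varphi\to\psi)\to(\mathsf K_C\varphi\to\mathsf K_C\psi)$.
3. Negative Introspection: $\neg\mathsf K_C\varphi\to\mathsf K_C\neg\mathsf K_C\varphi$.
4. Monotonicity: $\mathsf K_C\varphi\to\mathsf K_D\varphi$ for $C\subseteq D$.
5. None to Blame: $\neg\mathsf B^n_\varnothing\varphi$.
6. Blamelessness of Truth: $\neg\mathsf B^n_C\top$.
7. Knowledge of Fairness: $\mathsf B^n_C\varphi\to\mathsf K_C(\varphi\to\mathsf B^n_C\varphi)$.
8. Covering: $\bigwedge_{q\in Q}\mathsf L^{n_q}_{D_q}\chi_q\wedge\mathsf K_C\theta_T\to\mathsf L^m_C\varphi$.

In Covering, $Q$ is finite and every $D_q$ is included in $C$. The set $T$ is a nonempty set of at most $m$ $C$-tickets, and it is either finite or the set of all $C$-tickets over $Q$.

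The rules are Modus Ponens and Necessitation (from $\varphi$ infer $\mathsf K_C\varphi$). We write $X\vdash\varphi$ if $\varphi$ follows from $X$ and the theorems by Modus Ponens.

Axioms 1–7 come from [1], with grades added. Covering says that $m$ tickets make a shortlist if, whatever the draw, one of them gets enough entries right. We will compare it with four *elementary laws*.

- Weakening: $\mathsf L^n_C\varphi\to\mathsf L^m_D\varphi$ for $C\subseteq D$ and $n\le m$.
- Known Cause: $\mathsf K_C(\varphi\to\psi)\wedge\mathsf L^n_C\psi\to\mathsf L^n_C\varphi$.
- Product: $\mathsf L^n_C\varphi\wedge\mathsf L^m_D\psi\to\mathsf L^{nm}_{C\cup D}(\varphi\vee\psi)$ for disjoint $C$ and $D$.
- Sum: $\mathsf L^n_C\psi\wedge\mathsf L^m_C\chi\wedge\mathsf K_C\big(\mathsf K_{\mathcal A}(\varphi\to\psi)\vee\mathsf K_{\mathcal A}(\varphi\to\chi)\big)\to\mathsf L^{n+m}_C\varphi$.

The first three are graded counterparts of the remaining axioms of [1].

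## 5 Examples of Derivations

The first example follows Lemma 3 of [1].

**Lemma 2.** $\vdash\mathsf B^n_C\varphi\leftrightarrow\varphi\wedge\mathsf L^n_C\varphi$.

*Proof.* The forward implication follows from Truth. Conversely, $\varphi$ excludes $\mathsf K_C\neg\varphi$. By Knowledge of Fairness and S5 reasoning, $\neg\mathsf K_C\neg\mathsf B^n_C\varphi$ implies $\mathsf K_C(\varphi\to\mathsf B^n_C\varphi)$. Now apply Truth. ∎

The second is the valve example, with $p_a$ saying that the valve of operator $a$ stays open.

**Lemma 3.** *For distinct agents $a,b,c$,*
$$\vdash\mathsf L^2_ap_a\wedge\mathsf L^2_bp_b\wedge\mathsf L^2_cp_c\to\mathsf L^2_{\{a,b,c\}}\big((p_a\vee p_b)\wedge(p_a\vee p_c)\wedge(p_b\vee p_c)\big).$$

*Proof.* Let $T=\{(1,1,1),(2,2,2)\}$. Every draw matches one of these tickets in at least two places, and $\kappa_J$ is a theorem whenever $|J|\ge2$. So $\vdash\mathsf K_{\{a,b,c\}}\theta_T$, and Covering applies. ∎

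The last example is needed in Section 9.

**Lemma 4.** *For $k\ge1$, axioms 1–7 and the elementary laws prove*
$$\bigwedge_{i\le k}\mathsf L^{n_i}_C\chi_i\wedge\mathsf K_C\bigvee_{i\le k}\mathsf K_{\mathcal A}(\varphi\to\chi_i)\to\mathsf L^{n_1+\dots+n_k}_C\varphi.$$

*Proof.* For $k=1$, use Truth and Known Cause. For $k>1$, let $\sigma=\bigvee_{i<k}\mathsf K_{\mathcal A}(\varphi\to\chi_i)$ and $\psi=\varphi\wedge\sigma$. In S5, $\sigma$ implies $\mathsf K_{\mathcal A}\sigma$ and $\neg\sigma$ implies $\mathsf K_{\mathcal A}\neg\sigma$.

Arguing by cases on $\sigma$ proves $\bigvee_{i<k}\mathsf K_{\mathcal A}(\psi\to\chi_i)$. So the antecedent yields $\mathsf L_C^{n_1+\dots+n_{k-1}}\psi$ by induction. Also, $\sigma$ implies $\mathsf K_{\mathcal A}(\varphi\to\psi)$. Apply Sum to $\psi$ and $\chi_k$. ∎

## 6 Soundness

Axioms 1–4 and the rules are sound for the usual reasons. Axiom 5 is sound because the empty profile cannot prevent what holds at the current play. Axiom 6 is sound because every profile extends to a play in every state. Axiom 7 is sound because a shortlist serves a whole $\sim_C$-class.

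The elementary laws are sound by Lemma 1. Respectively, extend the profiles arbitrarily, keep the same list, combine all pairs of profiles, and take the union of the lists.

**Lemma 5.** *Every instance of Covering is valid.*

*Proof.* Let the antecedent hold at a play with initial state $\alpha$. Choose shortlists $S_q$ of $D_q$ against $\chi_q$ of sizes at most $n_q$. Since $D_q\subseteq C$, they serve every $\alpha'\sim_C\alpha$. Some play starts in each such $\alpha'$, and $\theta_T$ holds at it.

If $T$ is infinite, then $m=\infty$. In each $\alpha'\sim_C\alpha$, some $\kappa_J$ with independent $J$ holds. Combining profiles that prevent the $\chi_q$, $q\in J$, in $\alpha'$ prevents $\varphi$ there. So $\Delta^C$ is a shortlist.

Let $T$ be finite. For finite $n_q$, enumerate $S_q$ as $s_{q,j}$, $j\in[n_q]$, allowing repetitions. For infinite $n_q$, choose the $s_{q,j}\in\Delta^{D_q}$ arbitrarily. For $t\in T$, let $s_t\in\Delta^C$ extend all $s_{q,t(q)}$ with $q\in\operatorname{dom}t$.

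Given $\alpha'\sim_C\alpha$, choose a draw $x$ that avoids $T$ at the claims of infinite grade and such that $s_{q,x(q)}$ prevents $\chi_q$ in $\alpha'$ for all other $q$. Some $t\in T$ makes $\kappa_{M(t,x)}$ true in $\alpha'$. There $s_t$ prevents each $\chi_q$ with $q\in M(t,x)$, and hence prevents $\varphi$. So $\{s_t\mid t\in T\}$ is a shortlist. ∎

We have proved the following.

**Theorem 1.** *If $X\vdash\varphi$, then $\varphi$ holds at every play that satisfies all of $X$.*

## 7 Completeness

We first build games in which buying tickets is the only way to obtain a shortlist. The construction is used again in later sections, so we state it for abstract models.

**Definition 4.** A *ticket model* consists of

1. a set $W$ of points with a valuation of the variables,
2. equivalence relations $\approx_C$ on $W$ with ${\approx_D}\subseteq{\approx_C}$ whenever $C\subseteq D$,
3. a set $Q$ of claims, each having an event $E_q\subseteq W$ and a *region* $V_q\subseteq W$ that is a union of $\approx_{D_q}$-classes.

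The $\approx_{\mathcal A}$-class $[v]$ of a point $v$ is its *block*. A claim $q$ is *available* at the points of $V_q$.

**Definition 5.** A *witness* for $(C,E)$ at $w$ is a set $T$ of $C$-tickets, using only claims available at $w$, such that for each $v\approx_Cw$ and each draw $x$ some $t\in T$ satisfies
$$E\cap[v]\subseteq\bigcup_{q\in M(t,x)}E_q.\tag{1}$$
The triple $(C,n,E)$ is *supported* at $w$ if there is such a witness of size at most $n$. The model is *proper* if $(\mathcal A,\infty,W)$ is supported nowhere.

Support for coalition $C$ is constant on $\approx_C$-classes. Each triple $(D_q,n_q,E_q)$ is supported on $V_q$ by the tickets $\{q\mapsto j\}$, $j\in[n_q]$.

In a ticket model, $\mathsf K_C$ is interpreted by $\approx_C$. Formula $\mathsf B^n_C\varphi$ holds at $w$ if $\varphi$ holds at $w$ and $(C,n,\|\varphi\|)$ is supported at $w$, where $\|\varphi\|$ is the truth set of $\varphi$. Then $\mathsf L^n_C\varphi$ expresses support. The proof is that of Lemma 1, with the empty ticket in place of an arbitrary profile.

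**Lemma 6.** *For each point $w_0$ of a proper ticket model, some play of some game satisfies the same formulae as $w_0$.*

*Proof.* A *node* is a sequence $u=w_0,C_1,w_1,\dots,C_k,w_k$ with $w_{i-1}\approx_{C_i}w_i$. Put $hd(u)=w_k$. Join $u$ to each node of the form $u,C,v$ by an edge labelled $C$. This gives a tree. Let $u\sim_au'$ if $a$ belongs to every label on the path between them. The nodes $u'\sim_Cu$ then have as heads exactly the points $v\approx_Chd(u)$.

The initial states are the pairs $(u,x)$ of a node and a draw. Let $(u,x)\sim_a(u',x')$ if $u\sim_au'$, so that the draw is hidden from everybody. The actions are *pass* and the pairs $(q,j)$ with $j\in[n_q]$. The outcomes are the points of $W$.

A complete profile $\delta$ *fires* $q$ in $(u,x)$ if $q$ is available at $hd(u)$ and $\delta(a)=(q,x(q))$ for all $a\in D_q$. The triple $((u,x),\delta,w)$ is a play if $w\in[hd(u)]$ and $w\notin E_q$ for each fired $q$. It satisfies the variables true at $w$.

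The fired claims form an independent set $J$. If their events covered $[hd(u)]$, the tickets with domain $J$ would be a witness for $(\mathcal A,W)$. The model is proper, so an outcome always exists and we have a game.

We show by induction on $\varphi$ that a play $((u,x_0),\delta,w)$ satisfies $\varphi$ iff $w$ does. If everybody passes, every point of the block is an outcome. So the outcomes of plays starting $\sim_C$-equivalently to $(u,x_0)$ are exactly the points $\approx_C$-equivalent to $w$. This settles the case of $\mathsf K_C$.

Consider $\mathsf B^n_C\psi$. For $s\in\Delta^C$, define a ticket $t_s$ by putting $t_s(q)=j$ when $q$ is available at $w$, $D_q\subseteq C$, and $s(a)=(q,j)$ for all $a\in D_q$. Every $C$-ticket over claims available at $w$ arises in this way: let the agents it does not involve pass.

Take $(u',x)\sim_C(u,x_0)$ and let $v=hd(u')$. A claim with $D_q\subseteq C$ is available at $v$ iff it is available at $w$. Hence every extension of $s$ fires all of $M(t_s,x)$, and the extension by *pass* fires nothing else. By the induction hypothesis, $s$ prevents $\psi$ in $(u',x)$ iff (1) holds for $t_s$ and $E=\|\psi\|$. Every pair of a point $v\approx_Cw$ and a draw $x$ occurs. So $S$ is a shortlist iff $\{t_s\mid s\in S\}$ is a witness, which completes the induction.

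Finally, $w_0$ is the outcome of a play at the root in which everybody passes. ∎

The *canonical model* has the maximal consistent sets as points, with $p$ true at $w$ iff $p\in w$. Let $w\approx_Cv$ if $w$ and $v$ contain the same formulae $\mathsf K_D\psi$ for all $D\subseteq C$. Write $|\psi|=\{w\mid\psi\in w\}$. The claims are the formulae $q=\mathsf L^n_D\chi$ with $D\neq\varnothing$, where $D_q=D$, $n_q=n$, $\chi_q=\chi$, $V_q=|q|$, and $E_q=|\chi|$. Each $V_q$ is a union of $\approx_D$-classes because $q$ is a Boolean combination of $\mathsf K_D$-formulae.

By the usual S5 argument and Monotonicity, $w\approx_Cv$ iff $\{\psi\mid\mathsf K_C\psi\in w\}\subseteq v$. Moreover, $\mathsf K_C\psi\in w$ iff $\psi\in v$ for all $v\approx_Cw$. In particular,
$$\kappa_J\in v\quad\text{iff}\quad|\varphi|\cap[v]\subseteq\bigcup_{q\in J}E_q.\tag{2}$$

**Lemma 7.** *$\mathsf L^m_C\varphi\in w$ iff $(C,m,|\varphi|)$ is supported at $w$.*

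*Proof.* ($\Rightarrow$) If $C\ne\varnothing$, the formula is itself a claim available at $w$. If $C=\varnothing$, then None to Blame gives $\mathsf K_\varnothing\neg\varphi\in w$, so the empty ticket forms a witness.

($\Leftarrow$) Let $T$ be a witness of size at most $m$. Suppose first that $T$ is infinite, so $m=\infty$. By (2), each $v\approx_Cw$ contains $\kappa_{\operatorname{dom}t}$ for some $t\in T$. Thus
$$\{\psi\mid\mathsf K_C\psi\in w\}\cup\{\neg\kappa_{\operatorname{dom}t}\mid t\in T\}$$
is inconsistent. Finitely many tickets suffice for the inconsistency. Replace $T$ by the set of all $C$-tickets over the union of their domains, which is again a witness.

In either case, $T$ now has the form required by Covering, and all claims it uses belong to $w$. By (2), $\theta_T\in v$ for every $v\approx_Cw$. Hence $\mathsf K_C\theta_T\in w$, and Covering gives $\mathsf L^m_C\varphi\in w$. ∎

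**Theorem 2.** *If $X\nvdash\varphi$, then some play of some game satisfies all of $X$ and falsifies $\varphi$.*

*Proof.* Axioms 1 and 6 give $\vdash\neg\mathsf L^\infty_{\mathcal A}\top$, so the canonical model is proper by Lemma 7. Induction using Lemmas 2 and 7 gives $\|\psi\|=|\psi|$ for every $\psi$. Apply Lemma 6 to a maximal consistent extension of $X\cup\{\neg\varphi\}$. ∎

## 8 Exact Bounds

The rest of the article rests on a translation of combinatorial problems into formulae.

**Definition 6.** A *puzzle* consists of a coalition $C$, a finite set $Q$ of claims with finite grades and all $D_q\subseteq C$, and a nonempty set $\mathcal F$ of *scenarios*. Each scenario is a family of subsets of $Q$. A *solution* is a set $T$ of $C$-tickets such that, for every $F\in\mathcal F$ and every draw $x$, some match $M(t,x)$ with $t\in T$ includes a member of $F$.

With a puzzle and a positive integer $m$ we associate the formula
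$$\Psi_m:=\ \bigwedge_{q\in Q}\mathsf L^{n_q}_{D_q}p_q\ \wedge\ \mathsf K_C\bigvee_{F\in\mathcal F}\bigwedge_{J\in F}\mathsf K_{\mathcal A}\Big(p\to\bigvee_{q\in J}p_q\Big)\ \to\ \mathsf L^m_Cp.$$

**Theorem 3.** *Suppose that $C\ne\mathcal A$ or $|\mathcal F|=1$. Then $\Psi_m$ is valid iff the puzzle has a solution of size at most $m$.*

*Proof.* If $T$ is a solution, the formula under $\mathsf K_C$ implies $\theta_T$, and Lemma 5 applies.

For the converse, define the *model of the puzzle*. Its points are the pairs $(F,N)$ with $F\in\mathcal F$ and $N\subseteq Q$. Let $(F,N)\approx_D(F',N')$ if $D\subseteq C$ or $F=F'$. By the assumption, the blocks are the sets $W_F=\{F\}\times2^Q$. Every claim is available everywhere, and $E_q=\|p_q\|=\{(F,N)\mid q\in N\}$. The truth set of $p$ is
$$Z=\{(F,N)\mid N\text{ meets every member of }F\}.$$
The model is proper because $(F,\varnothing)$ lies in no $E_q$. For $J\subseteq Q$,
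$$Z\cap W_F\subseteq\bigcup_{q\in J}E_q\quad\text{iff}\quad J\text{ includes a member of }F.\tag{3}$$
The "if" part is immediate. If $J$ includes no member of $F$, the point $(F,Q\setminus J)$ refutes the inclusion.

So the antecedent of $\Psi_m$ holds everywhere, and the witnesses for $(C,Z)$ are exactly the solutions. If $\Psi_m$ is valid, it holds in this model by Lemma 6, and a solution of size at most $m$ exists. ∎

For example, give each of $k$ agents one claim of grade $n$, and take the single scenario consisting of all sets of $k-d$ claims. The least $m$ for which $\Psi_m$ is valid is then the least size of an $n$-ary code of length $k$ and covering radius at most $d$. For $n=3$ and $d=1$, finding it is the football pool problem [13].

## 9 Finite Axiomatizability

### 9.1 At most two agents

**Theorem 4.** *If $|\mathcal A|\le2$, the system remains sound and strongly complete when Covering is replaced by the four elementary laws.*

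*Proof.* We derive each instance of Covering in the new system.

*Case I: $|C|\le1$.* Each ticket has at most one entry. Let $Q_0$ be the set of claims exhausted by $T$. Then $\sum_{q\in Q_0}n_q\le m$. A draw that avoids $T$ outside $Q_0$ shows that $\theta_T$ implies $\kappa_\varnothing\vee\bigvee_{q\in Q_0}\kappa_{\{q\}}$. If $Q_0$ is empty, then $\mathsf K_C\theta_T$ gives $\mathsf K_C\neg\varphi$, and hence $\mathsf L^m_C\varphi$. Otherwise, drop $\kappa_\varnothing$, which implies each $\kappa_{\{q\}}$, and apply Lemma 4 and Weakening.

*Case II: $|C|=2$.* Then $C=\mathcal A$. Call an independent set $J$ *cheap* if $\prod_{q\in J}n_q\le m$. For a cheap $J$, formula $\kappa_J$ and the premises $\mathsf L^{n_q}_{D_q}\chi_q$ give $\mathsf L^m_C\varphi$. This uses Product, Weakening, and Known Cause, or just the definition of $\mathsf L$ if $J$ is empty. So it suffices to find a draw whose matches with all tickets of $T$ are cheap.

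If $m=\infty$, any draw will do. Otherwise, avoid $T$ at every $q$ with $n_q>m$, and choose the other values independently and uniformly at random. A match that is not cheap must then consist of both entries $q,q'$ of a ticket, with $n_qn_{q'}>m$. For each ticket this has probability less than $1/m$. Since $|T|\le m$, the required draw exists. ∎

### 9.2 At least three agents

Let $|\mathcal A|\ge3$ and let $C=\{a,b\}$ have two members. We construct savings that cannot be broken into steps of bounded size.

The *path puzzle of length $m$* has claims $Q=\{0,\dots,m\}$. Even claims belong to $\{a\}$ and odd claims to $\{b\}$. Claims $0$ and $m$ have grade 1, and the others have grade 2. The *edges* are the sets $\{i-1,i\}$ for $i\in[m]$. The scenarios are $\{\{q\}\}$ for each $q\in Q$ and the family $F_*$ of all edges.

**Lemma 8.** *The path puzzle has a solution of size $m$.*

*Proof.* Take $t_i=\{i-1\mapsto n_{i-1},\ i\mapsto1\}$ for $i\in[m]$. These tickets exhaust every claim, which handles the scenarios $\{\{q\}\}$. Given a draw $x$, let $i\ge1$ be least with $x(i)=1$. It exists because $n_m=1$. Then $x(i-1)=n_{i-1}$, so $M(t_i,x)$ is an edge. ∎

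**Lemma 9.** *Let $T$ be a solution of size at most $m$, let $U\subseteq T$, and let $G\subseteq Q$. Suppose that for every draw $x$, some $M(t,x)\cap G$ with $t\in U$ includes an edge. Then $|U|=m$ and $G=Q$.*

*Proof.* Set $T$ exhausts every claim. There are $2m$ pairs $(q,j)$ with $j\in[n_q]$, and a ticket contains at most two. So each pair lies in exactly one ticket.

Fix $i\in[m]$ and put $x(0)=x(m)=1$. For $q=1,\dots,i-1$ in turn, choose $x(q)$ so that the ticket containing $(q-1,x(q-1))$ does not contain $(q,x(q))$. Choose $x(m-1),\dots,x(i)$ in the same way from the other end. No ticket matches $x$ on an edge other than $\{i-1,i\}$. Hence this edge is included in $G$ and is the domain of a ticket in $U$. This holds for all $m$ edges. ∎

Consider the model of the path puzzle, with the event $Z$ from Theorem 3. Note that $Z$ meets every block. Write $W_*$ for the block of $F_*$.

Say that $(D,n,E)$ is *accepted* at a point if it is supported there, unless $D=C$, $n\le m$, and $E\supseteq Z$. The *deviant semantics* interprets $\mathsf B$ by acceptance instead of support. Under the valuation of Theorem 3, it makes the antecedent of $\Psi_m$ true and the consequent false. We show that, for large $m$, it respects every validity with few variables.

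**Lemma 10.** *For each $k$ there is an $\ell$, independent of $m$, with the following property. Under any valuation, the formulae in $k$ given variables have at most $\ell$ distinct deviant truth sets.*

*Proof.* The variables generate a Boolean algebra $\mathcal B$ of at most $2^{2^k}$ events.

For $D\not\subseteq C$, the $\approx_D$-classes are the blocks, and support for $E$ on a block depends only on the part of $E$ in it. If there is a witness, then there is one of size at most 4. Indeed, take a ticket $t$ satisfying (1) for some draw, and use all tickets with the same domain as $t$.

The *kind* of a block records, for each $E\in\mathcal B$, whether $E$ meets the block. It also records, for each $E\in\mathcal B$ and $D\not\subseteq C$, the least size of a witness for $(D,E)$ there, if any. The number of kinds is bounded in terms of $k$ and $|\mathcal A|$.

Consider the events that agree, on the union of the blocks of each kind, with some member of $\mathcal B$. Their number is bounded in the same terms. They are closed under Boolean operations and, by the definition of kinds, under $\mathsf K_D$ and $\mathsf B^n_D$ for $D\not\subseteq C$. For $D\subseteq C$, these operators send $E$ to $\varnothing$, $W$, or $E$. So all the truth sets are among these events. ∎

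**Lemma 11.** *If $m\ge2\ell$, then every valid formula with at most $k$ variables is deviantly true at every point under every valuation.*

*Proof.* Fix $k$ variables and a valuation. Let $\mathcal E$ be the family of deviant truth sets of formulae in these variables.

Build a second ticket model with the same points, relations, and valuation. It has one claim $r$ for each nonempty coalition $D$, each $\approx_D$-class $V$, and each $E\in\mathcal E$ such that some $(D,n,E)$ is accepted on $V$. Put $D_r=D$, $V_r=V$, and $E_r=E$, and let $n_r$ be the least such $n$. It is finite because the first model has finitely many tickets.

We show that the second model is proper and that, for events in $\mathcal E$, its support coincides with acceptance. The deviant semantics then agrees with its ordinary semantics on our formulae, and Lemma 6 finishes the proof.

An accepted triple with $D\neq\varnothing$ and $E\in\mathcal E$ is supported by its own claim. For $D=\varnothing$, support does not depend on the claims. Properness and the converse follow from the next two steps.

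*Step 1: every triple supported in the second model is supported in the first.*

For each $r$, fix a first-model witness $\tau(r,1),\dots,\tau(r,n_r)$ for $(D_r,E_r)$ on $V_r$, allowing repetitions. For a second-model ticket $t$, put
$$\hat t=\bigcup_{r\in\operatorname{dom}t}\tau(r,t(r)).$$
This is a first-model ticket because $\operatorname{dom}t$ is independent.

Let $T$ be a second-model witness for $(D,E)$ at $w$. Take $v\approx_Dw$ and a first-model draw $x$. Choose a second-model draw $x'$ such that, for each $r$ used in $T$, the ticket $\tau(r,x'(r))$ satisfies (1) for $E_r$, $v$, and $x$. If $t\in T$ satisfies (1) for $E$, $v$, and $x'$, then $\hat t$ satisfies it for $E$, $v$, and $x$. So $\hat T=\{\hat t\mid t\in T\}$ is a witness.

*Step 2: $(C,m,Z)$ is not supported in the second model.* This also rules out all $(C,n,E)$ with $n\le m$ and $E\supseteq Z$.

Suppose that $T$ is an inclusion-minimal witness of size at most $m$. By Step 1, $\hat T$ solves the path puzzle. Call $r$ *joint* if $D_r=C$. A ticket that uses a joint claim has no other entry.

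Set $T$ exhausts each joint claim $r$ that it uses. Otherwise, any draw can be modified at $r$ to avoid $T$ there. A ticket satisfying (1) for the modified draw has a nonempty match, since $Z$ meets every block. So it does not use $r$, and it satisfies (1) for the original draw too. The tickets using $r$ could then be deleted, contrary to minimality.

*Case I: $Z\cap W_*\subseteq E_r$ for some joint $r$ used in $T$.* The tickets $\tau(r,j)$ all lie in $\hat T$. By (3), every draw matches one of them on an edge. Lemma 9 gives $n_r\ge m$. So $n_r=m$, and $T$ consists of the tickets $\{r\mapsto j\}$ alone. Then $Z\subseteq E_r$, so $(C,n_r,E_r)$ is not accepted. This contradicts the choice of $n_r$.

*Case II: there is no such $r$.* Consider any claim $r$ of $\{a\}$ or $\{b\}$ whose event meets $W_*$. There are at most $2\ell$ such claims. The tickets $\tau(r,j)$ have at most one entry each. Apply (1) on $W_*$ to a draw that avoids them wherever possible. We obtain a claim $g(r)\in Q$ that they exhaust and that satisfies $E_r\cap W_*\subseteq E_{g(r)}$. Let $G$ be the set of all these $g(r)$.

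Given a first-model draw $x$, choose $x'$ so that $\tau(r,x'(r))=\{g(r)\mapsto x(g(r))\}$ for each such $r$. Some $t\in T$ satisfies (1) for $Z$ and $x'$ on $W_*$. Its match contains no joint claim, by the case assumption. Hence
$$Z\cap W_*\subseteq\bigcup_{q\in M(\hat t,x)\cap G}E_q.$$
By (3), $M(\hat t,x)\cap G$ includes an edge. Lemma 9 gives $G=Q$. Thus $m+1\le2\ell$, a contradiction. ∎

**Theorem 5.** *Let $|\mathcal A|\ge3$. For every $k$, some valid formula cannot be derived from the tautologies and the valid formulae with at most $k$ variables by substitution, Modus Ponens, and Necessitation.*

*Proof.* Take $m=2\ell$. The formulae deviantly true at all points under all valuations include the tautologies and are closed under the three rules. By Lemma 11, they include the valid formulae with at most $k$ variables. They do not include $\Psi_m$, which is valid by Lemma 8 and Theorem 3. ∎

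In particular, no finite list of schemata, each with a fixed number of formula letters, can replace Covering. This remains so under arbitrary side conditions on grades and coalitions.

## 10 Complexity

**Lemma 12.** *Validity is in NEXPTIME when grades are written in binary, and in EXPTIME when they are written in unary.*

*Proof.* Given $\varphi_0$, let $\Sigma$ consist of its subformulae and the subformulae of $\mathsf L^n_C\psi$ for each subformula $\mathsf B^n_C\psi$ of $\varphi_0$. This set has linearly many members. A *type* is a set $w\subseteq\Sigma$ that respects the Boolean connectives, contains $\psi$ whenever it contains $\mathsf K_C\psi$, respects the equivalence of Lemma 2, and contains no $\mathsf B^n_\varnothing\psi$.

Any set $W$ of types carries a ticket model, defined like the canonical one. Its claims are the formulae $\mathsf L^n_D\chi$ with $\mathsf B^n_D\chi\in\Sigma$ and $D\ne\varnothing$. Call $w\in W$ *defective* if one of the following holds:

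1. some $\mathsf K_C\psi\in\Sigma\setminus w$ has $\psi\in v$ for all $v\approx_Cw$ in $W$;
2. for some $\mathsf B^n_C\psi\in\Sigma$, triple $(C,n,|\psi|)$ is supported at $w$ but $\mathsf L^n_C\psi\notin w$;
3. $(\mathcal A,\infty,W)$ is supported at $w$.

Suppose that $W$ contains the types of all plays of all games. Then the type $w$ of a play $\rho$ is not defective. This is clear for condition 1. For conditions 2 and 3, take a witness $T$. If it is infinite, enlarge it to all tickets over the claims it uses. Plays with $\sim_D$-equivalent initial states have $\approx_D$-equivalent types, so the corresponding antecedent of Covering holds at $\rho$. By Lemma 5, $\rho$ satisfies $\mathsf L^n_C\psi$ in condition 2, or $\mathsf L^\infty_{\mathcal A}\top$ in condition 3. Both are impossible.

Conversely, suppose that $W$ has no defective type. Then its model is proper, and induction shows that truth coincides with membership for formulae of $\Sigma$. The modal steps use the definition of a type, the failure of conditions 1 and 2, and the fact that each claim is supported on its region. By Lemma 6, every member of $W$ is the type of a play.

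The algorithm starts with all types and repeatedly deletes a type after guessing and checking a defect. It accepts once all remaining types contain $\varphi_0$. By the last two paragraphs, it has an accepting run iff $\varphi_0$ is valid. There are at most exponentially many deletions.

It remains to check support. For $n=\infty$, test whether each relevant set $E\cap[v]$ is covered by the events of an independent set of available claims of subcoalitions of $C$. For finite $n$, entries at claims of infinite grade can be erased from a witness, because draws can avoid them. Over the other claims there are at most $\prod_q(n_q+1)=2^{O(|\varphi_0|)}$ tickets and at most as many draws. So a witness can be guessed and checked in exponential time. If $n$ is in unary, all candidate witnesses can be enumerated in exponential time. ∎

For the lower bounds, let $|\mathcal A|\ge4$ and let $C=\{a,b,c\}$ have three members. We make the budget of tickets so tight that a solution must be a table of relations.

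**Definition 7.** A *specification* has finitely many of each of the following.

1. *Coordinates*, each owned by $a$ or by $b$.
2. *Symbols* $R$, each with a *scope* $sc(R)$. A scope is one coordinate, or two coordinates with different owners. Some binary symbols are *marked*.
3. *Clauses*, which are disjunctions of symbols and negated symbols.

An *$n$-interpretation* assigns to each $R$ a subset of $[n]^{sc(R)}$. Marked symbols must be graphs of bijections, and every clause must hold under every assignment of values in $[n]$ to the coordinates.

**Lemma 13.** *From a specification and an integer $n\ge1$ in binary, one can compute in polynomial time a formula that is valid iff there is an $n$-interpretation. The formula depends on $n$ only through its grades, which are polynomials in $n$ of degree at most two.*

*Proof.* We may assume that there is at least one symbol. We define a puzzle for $C$ and use Theorem 3.

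Each coordinate is a claim of its owner, of grade $n$. Agent $c$ has claims of grade 1, called *tags*. These are $R^+$ and $R^-$ for each symbol $R$, and $R^*$ for each marked one. For a tag $R^\varepsilon$, put $J^\varepsilon_R=sc(R)\cup\{R^\varepsilon\}$. The scenarios are:

1. $\{J^+_R,J^-_R\}$ for each symbol $R$;
2. for each clause, the family of the $J^+_R$ for its positive literals and the $J^-_R$ for its negative literals;
3. for each marked $R$ with scope $\{y,z\}$, the four scenarios
$$\{\{y,R^+\}\},\qquad\{\{z,R^+\}\},\qquad\{\{y,R^*\}\},\qquad\{J^-_R,J^*_R\}.$$

Let $m=\sum_Rn^{|sc(R)|}+hn$, where $h$ is the number of marked symbols.

Given an interpretation, take one ticket for each $R$ and each tuple in $[n]^{sc(R)}$. It consists of the tuple and the tag $R^+$ or $R^-$, according to whether the tuple is in $R$. For marked $R$, also take each pair in $R$ with the tag $R^*$. These $m$ tickets form a solution.

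Conversely, take a solution of size at most $m$. A ticket has at most one tag. By item 1, each tuple in $[n]^{sc(R)}$ lies in a ticket tagged $R^+$ or $R^-$. For marked $R$, the third scenario of item 3 requires $n$ tickets tagged $R^*$. These requirements use up the budget. So the tickets tagged $R^\pm$ correspond bijectively to the tuples, and exactly $n$ tickets are tagged $R^*$.

Interpret $R$ as the set of tuples tagged $R^+$. Item 2 makes the clauses true. For marked $R$, the first two scenarios of item 3 make both projections of $R$ onto. The last puts each pair of $R$ in a ticket tagged $R^*$, so $|R|\le n$. Hence $R$ is a bijection. ∎

**Theorem 6.** *If $|\mathcal A|\ge4$ and grades are written in binary, then validity is NEXPTIME-complete.*

*Proof.* The upper bound is Lemma 12. For hardness, we use the fact that 3-colourability of a graph on $\{0,\dots,2^k-1\}$, with adjacency given by a Boolean circuit, is NEXPTIME-complete [16].

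Put $n=2^k$, and take a coordinate $y$ of $a$ and a coordinate $z$ of $b$. Unary symbols encode in binary a vertex $\nu(y)$ and one of three colours $\gamma(y)$, and likewise $\nu'(z)$ and $\gamma'(z)$. With two marked symbols $R_1,R_2$, require:

- $R_1(y,z)$ implies $\nu'(z)=\nu(y)$ and $\gamma'(z)=\gamma(y)$;
- $R_2(y,z)$ implies $\nu'(z)\equiv\nu(y)+1\pmod n$;
- if $\nu(y)$ and $\nu'(z)$ are adjacent, then $\gamma(y)\ne\gamma'(z)$.

These conditions have circuits of polynomial size. They become clauses when we add a binary symbol for each gate.

A proper colouring gives an $n$-interpretation, with $R_1$ the identity and $R_2$ the cyclic successor. Conversely, in any $n$-interpretation, $\nu$ and $\nu'$ have the same range, and this range is closed under the cyclic successor. So $\nu$ is a bijection. By the first and third conditions, giving vertex $\nu(y)$ the colour $\gamma(y)$ is a proper colouring. Apply Lemma 13. ∎

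Laws such as Sum and Product are asserted for all grades at once. Call a formula whose grades are nonzero polynomials in $n$, with nonnegative integer coefficients, a *parametric law*. It is *sound* if it is valid for each $n\ge1$.

**Theorem 7.** *If $|\mathcal A|\ge4$, the set of sound parametric laws is not recursively enumerable, even for polynomials of degree at most two.*

*Proof.* Its complement is recursively enumerable by Lemma 12, so it suffices to prove undecidability. It is undecidable whether a finite set of Wang tiles can tile the plane [17], or equivalently, by compactness, every $n\times n$ square. By Lemma 13, it is enough to give a specification that has an $n$-interpretation iff the $n\times n$ square can be tiled.

Take coordinates $y,y'$ of $a$ and $z,u$ of $b$. Binary symbols encode tile-valued functions $\tau(y,z)$ and $\tau'(y',z)$. Take marked symbols $R_1(y,u)$, $R_2(y,u)$, $R_3(y',u)$ and unary symbols $\mathit{Last}(y)$, $\mathit{Last}'(u)$. Write the following conditions as clauses:

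- $R_1(y,u)$ implies $\mathit{Last}(y)\leftrightarrow\mathit{Last}'(u)$;
- $\mathit{Last}(y)\wedge\mathit{Last}'(u)$ implies $R_1(y,u)$;
- $R_1(y,u)\wedge R_3(y',u)$ implies $\tau'(y',z)=\tau(y,z)$;
- $R_2(y,u)\wedge R_3(y',u)\wedge\neg\mathit{Last}(y)$ implies that $\tau'(y',z)$ fits to the right of $\tau(y,z)$.

Add the mirror image of these conditions for vertical fit. It exchanges $y$ with $z$ and $a$ with $b$, keeps $\tau$, and uses fresh auxiliary coordinates and symbols.

A tiling gives an interpretation. Let $\tau=\tau'$ be the tiling, let $R_1$ and $R_3$ be the identity, let $R_2$ be the cyclic successor, and let $\mathit{Last}=\mathit{Last}'=\{n\}$. Treat the mirror symbols likewise.

Conversely, take an $n$-interpretation. By the first two conditions, $\mathit{Last}$ has at most one element. Let $f=R_1^{-1}\circ R_2$. By the last two conditions, $\tau(f(y),z)$ fits to the right of $\tau(y,z)$ whenever $y\notin\mathit{Last}$.

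The permutation $f$ either has a cycle disjoint from $\mathit{Last}$ or is a single $n$-cycle. In both cases there are $y_1,\dots,y_n$, not necessarily distinct, with $y_{i+1}=f(y_i)$ and $y_i\notin\mathit{Last}$ for all $i<n$. The mirror conditions similarly give $z_1,\dots,z_n$. Then $(i,j)\mapsto\tau(y_i,z_j)$ tiles the square. ∎

## 11 Conclusion

Shortlists give a scale between knowing that a preventing strategy exists and knowing what it is. Over the basic axioms, the laws of this scale are exactly the consequences of Covering. For two agents they come down to sums and products, and for three they require unboundedly many variables. For four, each formula can still be decided, but no effective calculus yields exactly the sound parametric laws. We leave open whether Theorems 6 and 7 hold for three agents.
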